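# Exact Minimax Tests for Additive Models with Concurvity and Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized likelihood ratio (GLR) tests for an additive component are known to attain the optimal rate when the covariates have regular, weakly dependent densities. We determine the best attainable separation, including its constant, without any design density, bound on concurvity or leverage condition. The number of components is fixed, each lies in a known Sobolev ball of order at least two, and the errors are independent and identically distributed with four moments. The one condition on the design is that the problem be asymptotically harder than its two-point subproblems. We construct a randomized GLR test that does not use the error distribution and has the nominal asymptotic level. For every sufficiently regular error density, it attains the exact minimax separation of tests that know the density. That separation is given by a variational problem for two covariance matrices, with the inverse Fisher information as noise variance. One ingredient needs no design condition at all: the data can be converted into Gaussian data, to any prescribed accuracy in total variation, after discarding boundedly many observations. Finally, we give a design on which every test whose null rejection probability is asymptotically free of the nuisance functions loses power. The Wilks phenomenon and exact optimality can therefore be incompatible.

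*KEY WORDS:* Additive models, concurvity, Fisher information, generalized likelihood ratio, least favorable pair, Wilks phenomenon.

# 1 INTRODUCTION

Consider the additive model
$$Y_i=c_0+\sum_{d=1}^D m_d(X_{di})+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the errors are independent with a common unknown distribution $F$. A basic question is whether a given component is constant, or is a polynomial of a given degree.

Fan and Jiang (2005) addressed it by comparing the residual sums of squares of two backfitted models, following Fan, Zhang and Zhang (2001). Their GLR statistic has a limiting null distribution free of nuisance parameters, which is called the Wilks phenomenon. It also detects alternatives at the rate of Ingster (1993). Related tests based on smooth backfitting were developed by Mammen and Sperlich (2022) and Chatla (2022).

This theory assumes regular design densities and excludes strong concurvity, that is, near-additive relations among the covariates (Buja, Hastie and Tibshirani 1989). Yet concurvity is what makes it difficult to attribute an effect to one covariate. Moreover, an optimal rate does not say how much power is lost through the choice of smoother (see Hong and Lee 2013), or by treating the errors as normal. Three questions remain. What is the largest power attainable on the design at hand? Can a GLR test attain it without knowledge of $F$? Is it compatible with the Wilks phenomenon?

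Exact minimax constants go back to Ermakov (1990); see Ji and Nussbaum (2017) for an account. They were extended to inverse problems by Ingster, Sapatinas and Suslina (2012), and to composite null hypotheses by Comminges and Dalalyan (2013). These results rest on a basis that simultaneously diagonalizes the observation scheme, the smoothness constraint and the distance from the null. An additive model with dependent covariates generally has no such basis, and it has one constraint for each component. Theories that dispense with a basis, such as those of Donoho (1994) for linear functionals and Goldenshluger, Juditsky and Nemirovski (2015) for convex hypotheses, do not cover our nonconvex alternative.

We answer the three questions for fixed $D$, known Sobolev balls of order at least two, and errors with four moments. The design may be singular. It must satisfy only Condition (B), which says that the problem is of a higher order of difficulty than testing one point against another. This is the counterpart of diverging degrees of freedom.

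1. For an error density satisfying the regularity Condition (C), with Fisher information $I(F)$, the minimax separation at level $\alpha$ and power $1-\beta$ is
$$\{1+o(1)\}\;\omega_n\big(z_\alpha+z_\beta,\;I(F)^{-1/2}\big),$$
where $\omega_n$ is defined by the matrix problem (2.3).
2. A single randomized GLR test attains this separation for all such densities. It keeps its asymptotic level under every error distribution with four moments.
3. Its null distribution is bounded by a standard normal law, but is not claimed to be free of the nuisance functions. On some designs, no exactly optimal test can have a null rejection probability that is free of them.

Section 2 introduces the penalized fits and the quantity $\omega_n$. Section 3 studies the test under normal errors, proves the lower bound, and examines the Wilks phenomenon. Section 4 treats unknown error distributions. Section 5 gives examples, and Section 6 discusses related methods and limitations. Conditions are listed in Appendix I and proofs are in Appendix II.

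# 2 LEAST FAVORABLE PENALIZED FITS

The design points are arbitrary elements of $[0,1]^D$ and may change with $n$. For random covariates independent of the errors, all statements are conditional on the design. We assume
$$\|m_d\|_{s_d}^2:=\int_0^1m_d^2+\int_0^1\{m_d^{(s_d)}\}^2\le L_d^2 ,$$
and leave $c_0$ unrestricted.

Let $\theta$ be the vector of values of the components at their distinct design values. Let $P_d(\theta)$ be the least value of $\|m_d\|_{s_d}^2/L_d^2$ compatible with $\theta$. Each $P_d$ is a nonnegative quadratic form, and $P=\sum_dP_d$ is positive definite. For a fixed integer $p\ge0$, put
$$q(\theta)=\min_{\deg\pi\le p}\ \frac1n\sum_{i=1}^n\{m_D(X_{Di})-\pi(X_{Di})\}^2,$$
where the minimum is over polynomials. With $\Theta=\{\theta:P_d(\theta)\le1\text{ for all }d\}$, the testing problem is
$$H_0:\ \theta\in\Theta,\ q(\theta)=0\quad\longleftrightarrow\quad H_1(\rho):\ \theta\in\Theta,\ q(\theta)\ge\rho^2.\tag{2.1}$$
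The case $p=0$ is the test of significance.

Let $\mathbf B\theta\in\mathbb R^n$ be the vector with entries $\sum_dm_d(X_{di})$, centered to have sum zero. We identify quadratic forms with their matrices, and write $q(Q)=\operatorname{tr}(qQ)$ and $P_d(Q)=\operatorname{tr}(P_dQ)$. Define
$$\mathcal Q_1=\{Q\succeq0:P_d(Q)\le1\text{ for all }d\},\qquad \mathcal Q_0=\{Q\in\mathcal Q_1:q(Q)=0\}.$$
These sets are convex and compact. A *pair* is an element $(Q_0,Q_1)$ of $\mathcal Q_0\times\mathcal Q_1$. Given a pair and a noise level $\sigma$, put
$$S_j=\mathbf BQ_j\mathbf B^T,\quad \Sigma_j=\sigma^2\mathbf I+S_j,\quad \Sigma=\frac{\Sigma_0+\Sigma_1}2,\quad \Delta=\frac{\Sigma_1-\Sigma_0}2,\quad \delta=\Sigma^{-1/2}\Delta\Sigma^{-1/2},$$
and
$$V=4\log\det\Sigma-2\log\det\Sigma_0-2\log\det\Sigma_1=-2\log\det(\mathbf I-\delta^2).\tag{2.2}$$
Thus $e^{-V/8}$ is the Hellinger affinity between $\mathcal N(0,\Sigma_0)$ and $\mathcal N(0,\Sigma_1)$. Our results are expressed through
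$$\omega_n^2(u,\sigma)=\max\{q(Q_1):(Q_0,Q_1)\text{ is a pair with }V\le u^2\}.\tag{2.3}$$
The corresponding two-point quantity is
$$\ell_n^2=\max\{q(\theta):\theta\in\Theta,\ \|\mathbf B\theta\|\le1\}.$$
Condition (B) is $\ell_n/\omega_n(1,1)\to0$. On a regular design, $\ell_n=O(n^{-1/2})$, while $\omega_n(1,1)$ is at least of order $n^{-2s_D/(4s_D+1)}$.

Given $\rho,\Lambda>0$, a pair is called *least favorable* if it minimizes
$$V+\Lambda x^2,\qquad x=\{1-q(Q_1)/\rho^2\}_+.\tag{2.4}$$
It determines two penalized additive fits, one within the null model and one within the full model. Their penalized residual sums of squares are
$$\mathrm{RSS}_j=\min_{\theta\in\operatorname{range}Q_j}\{\|\mathbf Y-\mathbf B\theta\|^2+\sigma^2\theta^TQ_j^{+}\theta\}=\sigma^2\mathbf Y^T\Sigma_j^{-1}\mathbf Y,$$
where $Q_j^+$ is the Moore–Penrose inverse.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. We fix $\alpha,\beta\in(0,1/2)$ and write $z_\alpha=\Phi^{-1}(1-\alpha)$.

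# 3 GENERALIZED LIKELIHOOD RATIO TESTS

## 3.1 The GLR Test

Fix $u>0$ and $\gamma\in(0,1)$. Take a least favorable pair for
$$\rho^2=\omega_n^2(u,\sigma)/(1-\gamma),\qquad\Lambda=u^2/\gamma^2 .\tag{3.1}$$
The GLR statistic is
$$\lambda_n=\frac{\mathrm{RSS}_0-\mathrm{RSS}_1}{2\sigma^2}=\mathbf Y^TA\mathbf Y,\qquad A=\tfrac12(\Sigma_0^{-1}-\Sigma_1^{-1}).$$
Since $A\mathbf 1=0$, it does not depend on the intercept. Its variance may depend on the nuisance functions, so we estimate that variance by
$$\hat\varsigma^2=\max\{4\sigma^2\|A\mathbf Y\|^2-2\sigma^4\operatorname{tr}A^2,\ \|\delta\|+1/n\}.$$
The normalized statistic is
$$Z_n=\frac{\lambda_n-\operatorname{tr}\delta+(V+\hat\varsigma^2)/4}{\hat\varsigma},\tag{3.2}$$
and $H_0$ is rejected when $Z_n>z_\alpha$. The variance estimate enters the centering as well as the scale. The reason is that any parameter which raises the variance of $\lambda_n$ also pushes its mean away from the opposite hypothesis.

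## 3.2 Asymptotic Null Distribution

**Theorem 3.1** *Suppose that Conditions (A) and (B) hold and that the errors are $\mathcal N(0,\sigma^2)$, with $\sigma$ known. For every $z>0$,*
$$\limsup_n\ \sup_{H_0}\ \Pr(Z_n>z)\le1-\Phi(z),$$
*uniformly for $\sigma$ in compact subsets of $(0,\infty)$.*

## 3.3 Power of GLR Tests

**Theorem 3.2** *Under the assumptions of Theorem 3.1, with $\rho$ as in (3.1), for every $z>0$,*
$$\liminf_n\ \inf_{H_1(\rho)}\ \Pr(Z_n>z)\ge\Phi(u-z),$$
*uniformly for $\sigma$ in compact subsets of $(0,\infty)$.*

The next theorem bounds the power of all tests, including randomized tests that know the error distribution. Normality is not assumed.

**Theorem 3.3** *Suppose that Conditions (A), (B) and (C) hold. Let $0<\gamma<1$ and*
$$\rho_n=(1-\gamma)\,\omega_n\big(z_\alpha+z_\beta,\,I(F)^{-1/2}\big).$$
*Every sequence of tests with $\limsup_n\sup_{H_0}E\phi_n\le\alpha$ satisfies*
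$$\limsup_n\ \inf_{H_1(\rho_n)}E\phi_n<1-\beta .$$

For normal errors $I(F)^{-1/2}=\sigma$, so the three theorems already identify the exact minimax separation in that case.

## 3.4 The Cost of the Wilks Phenomenon

Theorem 3.1 is an inequality. The Wilks phenomenon would give more, namely
$$\sup_{H_0}|E\phi_n-\alpha|\to0.\tag{3.3}$$
This requirement can exclude every optimal test.

**Theorem 3.4** *Let $D=2$, $p=0$, $s_1=s_2\ge2$ and $L_2=1$, and let the errors be standard normal. For $n=2N$, take the design points $(x_i,x_i)$ and $(0,x_i)$, where $x_i=1/2+i/n$ and $i=1,\dots,N$. Then Condition (B) holds. If the constant $L_1>0$ is small enough, there is a sequence $\rho_n$ with the following properties.*

*(i) Some tests with $\limsup_n\sup_{H_0}E\phi_n\le\alpha$ have $\liminf_n\inf_{H_1(\rho_n)}E\phi_n\ge\Phi(1.4-z_\alpha)$.*

*(ii) All tests satisfying (3.3) have $\limsup_n\inf_{H_1(\rho_n)}E\phi_n\le\Phi(\sqrt{3/2}-z_\alpha)$.*

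Note that $\sqrt{3/2}<1.23$. The test in (i) uses the fact that a smooth nuisance function can explain only a limited amount of high-frequency variation. A test satisfying (3.3) has to behave as if it could explain any amount.

# 4 GLR TESTS WITH AN UNKNOWN ERROR DISTRIBUTION

## 4.1 Reduction to Normal Errors

Put $\psi_1(y)=y$. Let $\psi_2,\psi_3,\dots$ be compactly supported $C^2$ functions that are dense, in the $C^1$ norm, among compactly supported $C^1$ functions. Write
$$a_k=E\psi_k'(\varepsilon_1),\qquad v_k=\operatorname{Var}\psi_k(\varepsilon_1).$$
The Fisher information is $I(F)=\sup(E\psi')^2/E\psi^2$, the supremum being over compactly supported $C^1$ functions with $E\psi^2>0$. It equals $\int f'^2/f$ when $F$ has an absolutely continuous density $f$, and is infinite otherwise (Huber 1981, Section 4.4). Consequently
$$\inf_{k:\,a_k\ne0}v_k/a_k^2\le1/I(F).\tag{4.1}$$

The following procedure uses an accuracy index $j\ge2$ and two positive integers $M$ and $r$.

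1. Divide $[0,1]^D$ into $r^D$ equal cubes. Discard the observations in cubes that contain fewer than $r^2$ design points. At most $r^{D+2}$ are discarded. Call the retained index set $\mathcal I$.

2. Let $C_{\mathcal I}$ be the orthogonal projection onto vectors that are supported on $\mathcal I$ and sum to zero. Put
$$\mathbf B_{\mathcal I}=C_{\mathcal I}\mathbf B,\quad K=MD\,\mathbf B_{\mathcal I}P^{-1}\mathbf B_{\mathcal I}^T,\quad H=K(\mathbf I+K)^{-1},\quad\Gamma=H+\mathbf 1_{\mathcal I}\mathbf 1_{\mathcal I}^T/|\mathcal I| .$$
Then $\Gamma\mathbf Y$ is an undersmoothed penalized additive fit. Let $\hat\varepsilon_i$, $i\in\mathcal I$, be its residuals.

3. For $k\le j$, let $\hat a_k$ be the sample mean of the $\psi_k'(\hat\varepsilon_i)$ and $\hat v_k$ the sample variance of the $\psi_k(\hat\varepsilon_i)$. Put $\hat t_k=(\hat v_k+1/j)/\hat a_k^2\in(0,\infty]$.

4. Draw $U$ uniformly from $[0,1]$. Let $t$ be the least point of the grid $\{(l+U)/j:l=0,1,\dots\}$ with $t\ge\min_{k\le j}\hat t_k$. Let $k$ be the least index with $\hat t_k\le t$, and put $\tau^2=t+1/j$.

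5. Draw $\xi\sim\mathcal N(0,\mathbf I)$ and form
$$\mathbf G=H\{\Gamma\mathbf Y+\psi_k(\hat\varepsilon)/\hat a_k\}+\{\tau^2\mathbf I-(\hat v_k/\hat a_k^2)H^2\}^{1/2}\xi .$$
Here $\psi_k$ acts coordinatewise. Coordinates outside $\mathcal I$ are annihilated by $H$.

Let $k_*$ and $\tau_*$ be the outputs of step 4 when $a_k,v_k$ replace their estimates. They depend only on $F$, $j$ and $U$. Let $\mathcal F_j$ be the class of distributions with mean zero and fourth moment at most $j^2$. On this class, $1/j\le\tau_*^2\le j+3$. By (4.1), for every fixed $F$,
$$\limsup_{j\to\infty}\ \sup_U\ \tau_*^2\le1/I(F).\tag{4.2}$$

**Theorem 4.1** *Suppose that Condition (A) holds. For each $j\ge2$ there are $M$, $r$ and $n_j$, depending only on $j$, $D$ and the $s_d,L_d$, with the following property. For all $n\ge n_j$, all designs, all $F\in\mathcal F_j$, all $\theta\in\Theta$ and all intercepts, the total variation distance between the laws of*
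$$(\tau,\mathbf G)\qquad\text{and}\qquad(\tau_*,\ \mathbf B_{\mathcal I}\theta+\tau_*\xi)$$
*is at most $1/j$.*

**Remark 4.1** Condition (B) is not needed here. Up to an error of $1/j$, any statistic computed from $(\tau,\mathbf G)$ behaves as it would under normal errors with a known variance. This holds even when $F$ is discrete.

## 4.2 The Adaptive Test

Compute (3.2) with $(\mathbf G,\mathbf B_{\mathcal I},\tau)$ in place of $(\mathbf Y,\mathbf B,\sigma)$, taking $u=z_\alpha+z_\beta$ and $\gamma=1/j$. The least favorable pair is chosen measurably in $\tau$. Let $\phi_{n,j}$ reject when the result exceeds $z_\alpha$.

**Theorem 4.2** *Suppose that Conditions (A) and (B) hold. There is a sequence $j_n\to\infty$, not depending on $F$, such that $\phi_n=\phi_{n,j_n}$ has the following properties for every $F$ with mean zero and finite fourth moment.*

*(i) $\limsup_n\sup_{H_0}E\phi_n\le\alpha$.*

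*(ii) If $\gamma>0$, $\sigma>0$, $\sigma^2\ge1/I(F)$ and $\rho_n=(1+\gamma)\,\omega_n(z_\alpha+z_\beta,\sigma)$, then*
$$\liminf_n\ \inf_{H_1(\rho_n)}E\phi_n\ge1-\beta .$$

Theorems 3.3 and 4.2 together are our main result. For every $F$ satisfying Condition (C), the exact minimax separation is $\omega_n(z_\alpha+z_\beta,I(F)^{-1/2})$, and nothing is lost by not knowing $F$.

# 5 EXAMPLES

**Example 1.** The covariate vectors are independent draws from a density on $[0,1]^D$ that is bounded away from zero and infinity.

**Example 2.** Let $D=2$, $n=2N$ and $T(x)=1-|2x-1|$. The design points are $(i/N,i/N)$ and $(i/N,T(i/N))$ for $i\le N$. They lie on three line segments, so the limiting design has no joint density.

**Example 3.** Let $D=2$ and $s_1=s_2$. Let $k_n\le n/2$ be perfect squares tending to infinity, however slowly. Place $k_n$ points on a regular square lattice in $[0,1]^2$, and space all the others equally along the diagonal. The two covariates may then coincide on all but a vanishing fraction of the sample.

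**Proposition 5.1** *Under Condition (A), Condition (B) holds almost surely in Example 1, and it holds in Examples 2 and 3.*

# 6 DISCUSSION

## 6.1 Related Methods

Testing with the likelihood ratio of a least favorable pair is an idea of Huber and Strassen (1973). Goldenshluger et al. (2015) derive error bounds from first-order conditions for a pair that is closest in Hellinger distance. Juditsky and Nemirovski (2016) pass to second-moment matrices to construct quadratic tests. The additional step here is to show that Condition (B) makes this relaxation asymptotically exact (Lemmas 2 and 3).

The proof of Theorem 3.3 splits derivatives between the errors and the prior, as in the proof of Stam's inequality (Blachman 1965), but does so at second order.

Step 5 in Section 4.1 uses the one-step correction of adaptive estimation (Bickel 1982). Grama and Nussbaum (2002) proved asymptotic equivalence with a Gaussian experiment for univariate regression with an equispaced design and a known error law. Jirak, Meister and Rohde (2026) study equivalence for additive regression with a known design density. Theorem 4.1 gives a reduction in one direction only, but it holds on every design and does not use the error law.

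## 6.2 Extensions and Limitations

Except in Theorem 3.4 and Proposition 5.1, the proofs use only that $q$ is a nonnegative quadratic form. They therefore cover tests on several components at once.

Problem (2.4) need not be convex. However, the proofs of Theorems 3.1 and 3.2 apply to any stationary pair whose objective value is at most $\Lambda$.

The orders and radii of the Sobolev balls are taken as known. The sequence $j_n$ comes from a diagonal argument, and we give no finite-sample rule for choosing it. Heteroscedastic errors and nonlinear link functions are not covered.

# APPENDIX I: CONDITIONS

**Condition (A).**

1. $D$, $p$, the integers $s_d\ge2$ and the radii $L_d>0$ are fixed and known.
2. The design points are nonrandom and lie in $[0,1]^D$.
3. The errors are independent with common distribution $F$, mean zero and finite fourth moment.

**Condition (B).** $\omega_n(1,1)>0$ and $\ell_n/\omega_n(1,1)\to0$.

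**Condition (C).** $F$ has a positive, twice continuously differentiable density $f$ with $\int f'^4/f^3<\infty$ and $\int f''^2/f<\infty$.

Condition (C) is used only for the lower bound. It holds for normal, logistic and Student densities.

# APPENDIX II: PROOFS

The letter $C$ denotes constants that do not depend on $n$ or the design. Lemmas 1–3 and Theorems 3.1–3.2 hold for any sequence of matrices $\mathbf B$ satisfying (B).

Uniformity in $\theta$ and $\sigma$ is proved by arguing along arbitrary sequences and passing to subsequences. By Lemma 1(a), replacing $\mathbf B$ by $\mathbf B/\sigma$ preserves (B) when $\sigma$ stays in a compact subset of $(0,\infty)$. We therefore take $\sigma=1$ unless it is displayed, and write $\omega_n(u)=\omega_n(u,1)$.

We use the following elementary fact:
$$yy^T\preceq N_1N_1^T+N_2N_2^T\ \Longrightarrow\ y=N_1w_1+N_2w_2\ \text{ with }\ \|w_1\|^2+\|w_2\|^2\le1.\tag{A.1}$$

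**Lemma 1**

*(a) If $\sigma\le\sigma'$, then $\omega_n(u,\sigma)\le\omega_n(u,\sigma')\le(\sigma'/\sigma)\omega_n(u,\sigma)$. Multiplying a pair by a number in $(0,1)$ increases neither $V$ nor $\|\delta\|$.*

*(b) If $0<c<1$ and $b=(1-e^{-u^2/2})^{1/2}$, then*
$$\omega_n^2(cu,\sigma)\ge\frac{c(1-b)}{1-cb}\,\omega_n^2(u,\sigma).$$

*(c) If $V\le\Lambda$ and $\theta\theta^T\preceq Q_1$, then $q(\theta)\le C_\Lambda\ell_n^2$.*

**Proof.** (a) Increasing $\sigma$ replaces $\delta$ by $N\delta N^T$ with $\|N\|\le1$, so no singular value increases. Multiplying the pair by $t$ has the same effect on $\delta$ as dividing $\sigma^2$ by $t$. All the assertions follow.

(b) If $V\le u^2$, then $\|\delta\|\le b$. Replace $Q_1$ by $(1-t)Q_0+tQ_1$, where $t=c(1-b)/(1-cb)$. This multiplies $q(Q_1)$ by $t$. An eigenvalue $y$ of $\delta$ becomes $ty/\{1-(1-t)y\}$, whose absolute value is at most $c|y|$. By convexity of $-\log(1-\cdot)$, the new value of $V$ is at most $c^2u^2$.

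(c) Since $\|\delta\|$ is bounded away from one, $\Sigma_1\preceq c^2\Sigma_0$ for a constant $c=c_\Lambda$. By (A.1),
$$\mathbf B\theta=c(w+\mathbf B\theta_0),\qquad\|w\|\le1,\quad\theta_0\theta_0^T\preceq Q_0 .$$
The vector $\theta'=(\theta-c\theta_0)/(1+c)$ lies in $\Theta$ and has $\|\mathbf B\theta'\|\le1$. As $q\theta_0=0$, we get $q(\theta)=(1+c)^2q(\theta')\le(1+c)^2\ell_n^2$. ∎

For a given pair, define
$$A_0=\Sigma_0^{-1}-\Sigma^{-1},\qquad A_1=\Sigma^{-1}-\Sigma_1^{-1},\qquad R=\tfrac12(A_0-A_1).$$
Then $A=A_0-R=A_1+R$ and $\Sigma_0A_0=\Sigma_1A_1=\Delta\Sigma^{-1}$. Moreover,
$$A=\Sigma^{-1/2}\delta(\mathbf I-\delta^2)^{-1}\Sigma^{-1/2},\qquad R=\Sigma^{-1/2}\delta^2(\mathbf I-\delta^2)^{-1}\Sigma^{-1/2}.\tag{A.2}$$
For $\mathbf Y\sim\mathcal N(\mu,\mathbf I)$ with $\mu=\mathbf B\theta$, put
$$T=\lambda_n-\operatorname{tr}\delta,\qquad\nu=\operatorname{tr}R+\mu^TR\mu,\qquad\varsigma^2=\operatorname{Var}T=2\operatorname{tr}A^2+4\|A\mu\|^2 .$$

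**Lemma 2** *Let $\Lambda$ be fixed and $\ell_n/\rho\to0$. A least favorable pair has the following properties, where $e=\|\delta\|$.*

*(a) $e\to0$.*

*(b) Under $H_0$, $ET\le-\nu$ and $\nu\le\Lambda/2$. Under $H_1(\rho)$, $ET\ge\nu+\Lambda x^2$.*

*(c) Uniformly in $\mu$, $V+\varsigma^2\le4\nu/(1-e)+O(e)$.*

**Proof.** Comparison with the zero pair gives $V\le\Lambda$. The differential of $V$ is $2\operatorname{tr}(A_1\,dS_1)-2\operatorname{tr}(A_0\,dS_0)$. The first-order conditions for (2.4) are therefore
$$\operatorname{tr}\{A_0\mathbf B(Q-Q_0)\mathbf B^T\}\le0\qquad(Q\in\mathcal Q_0),\tag{A.3}$$
$$\operatorname{tr}\{A_1\mathbf B(Q-Q_1)\mathbf B^T\}\ge\Lambda x\rho^{-2}\{q(Q)-q(Q_1)\}\qquad(Q\in\mathcal Q_1).\tag{A.4}$$

(a) For $z\in\mathbb R^n$, let $\theta_j=Q_j\mathbf B^Tz$. Then $\theta_j\theta_j^T\preceq(z^TS_jz)Q_j$, so $Q_j-t\theta_j\theta_j^T\in\mathcal Q_j$ for small $t>0$. Substituting in (A.3) and (A.4) gives
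$$z^TS_0A_0S_0z\ge0,\qquad z^TS_1A_1S_1z\le\Lambda q(\theta_1)/\rho^2.\tag{A.5}$$
Writing $S_j=\Sigma_j-\mathbf I$ and using $\Sigma_jA_j=\Delta\Sigma^{-1}$, we obtain
$$S_1A_1S_1-S_0A_0S_0=2(\Delta\Sigma^{-1}\Delta-R).$$
By (A.2), $R\preceq e^2(\Sigma_0^{-1}+\Sigma_1^{-1})/2\preceq e^2\mathbf I$.

Now take $z=\Sigma^{-1/2}w$, where $w$ is a unit eigenvector of $\delta$ with eigenvalue $\pm e$. Then
$$z^T\Delta\Sigma^{-1}\Delta z=e^2,\qquad\|z\|^2\le\min_jz^T\Sigma_jz=1-e,\qquad z^TS_1z\le2 .$$
By (A.5) and Lemma 1(c),
$$2e^3\le\Lambda q(\theta_1)/\rho^2\le C\ell_n^2/\rho^2\to0 .$$

(b) Since $\operatorname{tr}(A_j\Sigma_j)=\operatorname{tr}\delta$ for $j=0,1$,
$$ET=\mu^TA_0\mu-\operatorname{tr}(A_0S_0)-\nu=\mu^TA_1\mu-\operatorname{tr}(A_1S_1)+\nu .$$
Take $Q=\theta\theta^T$. Under $H_0$, (A.3) gives $ET\le-\nu$. Also (A.4) gives $ET\ge\nu-\Lambda$, because $xq(Q_1)\le\rho^2$. Hence $\nu\le\Lambda/2$. Under $H_1(\rho)$, (A.4) gives $ET\ge\nu+\Lambda x^2$. The case $\theta=0$ also shows that $\operatorname{tr}(A_0S_0)\le\Lambda$.

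(c) By (A.5), the matrix $S_0^{1/2}A_0S_0^{1/2}$ is nonnegative definite. Its trace is at most $\Lambda$, and its norm is at most $\|\Sigma_0^{1/2}A_0\Sigma_0^{1/2}\|=e$. Its squared Frobenius norm is thus at most $\Lambda e$. Since $2\operatorname{tr}\delta^2\le\Lambda$, we also have
$$\|S_0^{1/2}RS_0^{1/2}\|_F^2\le\operatorname{tr}(R\Sigma_0)^2=O(e^2).$$
Hence $\operatorname{tr}(AS_0)^2=O(e)$. The matrix $A\Sigma_0$ is similar to $\delta(\mathbf I+\delta)^{-1}$, so
$$V=2\operatorname{tr}(A\Sigma_0)^2+O(e)=2\operatorname{tr}A^2+4\operatorname{tr}(AS_0A)+O(e).$$
It follows that
$$V+\varsigma^2=4\{\operatorname{tr}(A\Sigma_0A)+\|A\mu\|^2\}+O(e).$$
Finally, (A.2) gives $A^2\preceq A\Sigma_0A\preceq R/(1-e)$. ∎

**Proof of Theorem 3.1.** By (B) and Lemma 1, $\ell_n/\rho\to0$, so Lemma 2 applies. Put $e_n=e+1/n$. By (A.2), $\|A\|=O(e_n)$.

For $k\ge3$, the $k$th cumulant of $T$ is $O(\|A\|^{k-2}\varsigma^2)$. Therefore
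$$(T-ET)/\varsigma\xrightarrow{\mathcal L}\mathcal N(0,1)\quad\text{whenever }\varsigma/e_n\to\infty.\tag{A.6}$$
The variable $4\|A\mathbf Y\|^2-2\operatorname{tr}A^2$ has mean $\varsigma^2$ and variance at most $16\|A\|^2\varsigma^2$. Thus
$$\hat\varsigma^2=\max\{\varsigma^2+O_p(e_n\varsigma),\ e_n\}.\tag{A.7}$$

Under $H_0$, Lemma 2 shows that $\varsigma$ is bounded and that $ET+(V+\varsigma^2)/4\le Ce_n$. Since $\hat\varsigma^2=\varsigma^2+O_p(e_n)$ and $\hat\varsigma\ge\sqrt{e_n}$,
$$Z_n\le(T-ET)/\hat\varsigma+O_p(\sqrt{e_n}).$$
If $\varsigma=O(e_n)$, the right side tends to zero in probability. If $\varsigma/e_n\to\infty$, then $\hat\varsigma\ge\varsigma\{1-o_p(1)\}$, and (A.6) gives the bound. ∎

**Proof of Theorem 3.2.** If $x\ge\gamma$, then $\Lambda x^2\ge u^2$. If $x<\gamma$, then $q(Q_1)>\omega_n^2(u)$, so $V>u^2$. In both cases $V+\Lambda x^2\ge u^2$. By Lemma 2 and (A.7), under $H_1(\rho)$,
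$$\hat\varsigma Z_n\ge T-ET+\tfrac12(u^2+\varsigma^2)-o_p(1+\varsigma^2).$$
If $\varsigma\to0$ or $\varsigma\to\infty$, then $Z_n\to\infty$ in probability. If $\varsigma$ has a finite positive limit, use (A.6), $\hat\varsigma/\varsigma\to1$ in probability, and $(u^2+\varsigma^2)/(2\varsigma)\ge u$. ∎

A Gaussian prior with covariance $Q_j$ satisfies the smoothness constraints only on average. The next lemma modifies the pair so that the forms $P_d$ concentrate under the priors.

**Lemma 3** *Assume (B), and fix $u,\kappa>0$ and $\gamma\in(0,1)$. There are pairs such that*
$$V\le u^2+o(1),\qquad\|\delta\|\to0,\qquad q(Q_1)\ge\{1-\gamma-o(1)\}\omega_n^2(u),$$
*and $P(\theta)\le\kappa$ whenever $\theta\theta^T\preceq Q_0$ or $\theta\theta^T\preceq Q_1$.*

**Proof.** Start with a least favorable pair for $\rho=\omega_n(u)$ and $\Lambda=u^2/\gamma^2$. Its objective value is at most $u^2$, so $V\le u^2$ and $x\le\gamma$. By Lemma 2, $e=\|\delta\|\to0$.

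Suppose that $\theta\theta^T\preceq Q_j$ and $P(\theta)>\kappa$. Since $S_j\preceq S_{1-j}+2e\Sigma$, (A.1) provides $\theta'$ with $\theta'\theta'^T\preceq Q_{1-j}$ such that the vectors
$$a=\Sigma^{-1/2}\mathbf B\theta,\qquad a'=\Sigma^{-1/2}\mathbf B\theta'$$
satisfy $\|a-a'\|\le\sqrt{2e}$. Both have norm at most $\sqrt2$. Subtract $\theta\theta^T/2$ from $Q_j$, and $\theta'\theta'^T/2$ from $Q_{1-j}$. The result is again a pair.

The new $\delta$ has the same eigenvalues as $N^{-1/2}\tilde\delta N^{-1/2}$, where
$$\tilde\delta=\delta\pm\tfrac14(aa^T-a'a'^T),\qquad N=\mathbf I-\tfrac14(aa^T+a'a'^T).$$
Here $\|\tilde\delta-\delta\|_F\le\sqrt e$. Each $\Sigma_j$ is at most halved, so $\mathbf I/2\preceq N\preceq\mathbf I$. As $N-\mathbf I$ has rank at most two, $\|N^{-1/2}-\mathbf I\|_F\le1$. Consequently
$$\|N^{-1/2}\tilde\delta N^{-1/2}-\delta\|_F\le\sqrt e+3\|\tilde\delta\|=O(\sqrt e).$$

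The step therefore preserves $\|\delta\|\to0$ and changes $V$ by $o(1)$. By Lemma 1(c), it lowers $q(Q_1)$ by $O(\ell_n^2)=o(\omega_n^2(u))$. It lowers $P(Q_0)+P(Q_1)$, which is initially at most $2D$, by at least $\kappa/2$. The process thus stops after at most $4D/\kappa$ steps, a number independent of $n$. ∎

We now use the smoothness of the components. Since $s_d\ge2$,
$$\|m_d\|_\infty+\|m_d'\|_\infty+\|m_d''\|_2\le C\|m_d\|_{s_d}.\tag{A.8}$$
For any nonempty index set $\mathcal I$ and any $M>0$, define $K$, $H$ and $\Gamma$ as in step 2 of Section 4.1. Let $h_i(\mathcal I)=\Gamma_{ii}$ be the leverages.

**Lemma 4** *For every design and every $\mathcal I$, the $k$th largest leverage is at most $C_Mk^{-3/4}$. For the set $\mathcal I$ of step 1 and fixed $M$, $\sum_ih_i^2(\mathcal I)\to0$ as $r\to\infty$, uniformly in $n$ and the design.*

**Proof.** The matrix $\Gamma$ is the hat matrix of least squares on $\mathcal I$, with a free intercept and penalty $P/(MD)$. Hence, for $i\in\mathcal I$,
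$$h_i(\mathcal I)=\sup_{c,\theta}\frac{g_i^2}{\sum_{l\in\mathcal I}g_l^2+P(\theta)/(MD)},\qquad g=c\mathbf 1+\mathbf B\theta .\tag{A.9}$$
In particular, leverages can only increase when observations are removed.

Represent $\theta$ by its minimum-norm interpolants, which depend linearly on $\theta$. Approximate each by linear interpolation on $l$ equal intervals. By (A.8), the pointwise error is at most $Cl^{-3/2}P(\theta)^{1/2}$.

Thus, for an index set $\mathcal J$ of size $k$, the matrix $\mathbf B_{\mathcal J}P^{-1/2}$ is within squared Frobenius distance $Ckl^{-3}$ of a matrix of rank at most $D(l+1)$. Taking $l=\lceil k^{1/4}\rceil$ gives
$$\sum_{i\in\mathcal J}h_i(\mathcal J)\le1+D(l+1)+CMkl^{-3}\le C_Mk^{1/4}.\tag{A.10}$$
Apply this to the indices of the $k$ largest $h_i(\mathcal I)$ to obtain the first assertion.

Next let $i$ be retained in step 1, and let $\mathcal J$ index its cube. By (A.8), $g_i$ differs from the average of $g$ over $\mathcal J$ by at most $CP(\theta)^{1/2}/r$. Since $|\mathcal J|\ge r^2$, (A.9) gives $h_i\le C_M/r^2$. Hence
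$$\sum_ih_i^2\le C_M^2\sum_{k\ge1}\min(r^{-4},k^{-3/2}),$$
which tends to zero as $r\to\infty$. ∎

**Proof of Theorem 3.3.** Rescale so that $I(F)=1$, and put $u=z_\alpha+z_\beta$. The proof has four steps.

**(i) Priors.** By Lemma 1(b), choose $u'<u$ and $\gamma'>0$ such that $(1-\gamma')^3\omega_n^2(u')\ge\rho_n^2$. Take the pairs of Lemma 3 for $(u',\gamma',\kappa)$, and multiply them by $1-\gamma'$. By Lemma 1(a), we still have $V\le u'^2+o(1)$ and $\|\delta\|\to0$.

Let $\theta\sim\mathcal N(0,Q_j)$, and choose the intercept so that the mean of $\mathbf Y$ is $\mathbf B\theta$. Each $P_d(\theta)$ has mean at most $1-\gamma'$ and variance at most $2\kappa$. Thus
$$\Pr(\theta\notin\Theta)\le\eta:=2D\kappa/\gamma'^2 .$$
Under the first prior, $q(\theta)=0$. Under the second, Lemma 1(c) gives $\operatorname{Var}q(\theta)\le C\ell_n^2q(Q_1)$, so $\Pr\{q(\theta)\ge\rho_n^2\}\to1$.

For $t\in[0,1]$, put $S_t=S_0+2t\Delta$ and $\Sigma_t=\mathbf I+S_t$. Let $\mathbf Y_t=\mu_t+\varepsilon$, where $\mu_t\sim\mathcal N(0,S_t)$ is independent of $\varepsilon$. With $\pi_n(t)=E\phi_n(\mathbf Y_t)$, we have
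$$\pi_n(0)\le\alpha+\eta+o(1),\qquad\inf_{H_1(\rho_n)}E\phi_n\le\pi_n(1)+\eta+o(1).\tag{A.11}$$

**(ii) The derivative of the power.** Let $\psi_i=-f'(\varepsilon_i)/f(\varepsilon_i)$ and $\chi_i=f''(\varepsilon_i)/f(\varepsilon_i)$. By Condition (C), both have mean zero, $E\psi_i^2=1$, and $E\psi_i^4+E\chi_i^2<\infty$. Let $W$ have off-diagonal entries $\psi_i\psi_l$ and diagonal entries $\chi_i$.

For smooth compactly supported $g$, put $N=E\nabla^2g(\mathbf Y_t)$. Integration by parts gives
$$E\{g(\mathbf Y_t)W\}=N,\qquad E\{g(\mathbf Y_t)\psi\mu_t^T\}=NS_t,\qquad E\{g(\mathbf Y_t)(\mu_t\mu_t^T-S_t)\}=S_tNS_t .$$
Define $\Omega_t=\Sigma_t^{-1}\Delta\Sigma_t^{-1}$ and
$$U_t=\operatorname{tr}\{\Omega_t(W+\psi\mu_t^T+\mu_t\psi^T+\mu_t\mu_t^T-S_t)\}.$$
Then
$$E\{g(\mathbf Y_t)U_t\}=\operatorname{tr}(\Omega_t\Sigma_tN\Sigma_t)=\operatorname{tr}(\Delta N)=\frac{d}{dt}Eg(\mathbf Y_t).$$
Integrated over $t$, this is an identity between finite signed measures. It therefore extends to bounded measurable $g$, and
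$$\pi_n(t_2)-\pi_n(t_1)=\int_{t_1}^{t_2}E\{\phi_n(\mathbf Y_t)U_t\}\,dt.\tag{A.12}$$

**(iii) Asymptotic normality of $U_t$.** Pass to a subsequence along which $V\to u_0^2$, where $0\le u_0\le u'$. Fix $t\in(0,1)$.

Let $K$ and $H$ refer to the full index set and $M=1$. Every $Q\in\mathcal Q_1$ satisfies $Q\preceq DP^{-1}$, so $S_t\preceq K$. Hence
$$\Sigma_t^{-1}S_t\Sigma_t^{-1}\preceq\mathbf I-\Sigma_t^{-1}\preceq H.$$
Also $\pm\Delta\preceq S_t/\{2\min(t,1-t)\}$. It follows that $|(\Omega_t)_{ii}|\le\min(\|\Omega_t\|,C_th_i)$. Since $\|\Omega_t\|\to0$, Lemma 4 and dominated convergence give
$$\sum_i(\Omega_t)_{ii}^2\to0.\tag{A.13}$$

Write $\psi+\mu_t=[\mathbf I,\,S_t^{1/2}]\,w$, where $w$ consists of the $\psi_i$ and $n$ independent standard normal variables. Then
$$U_t=w^T\tilde\Omega w-\operatorname{tr}\tilde\Omega+\sum_i(\Omega_t)_{ii}(\chi_i-\psi_i^2+1),$$
where $\tilde\Omega$ has the same nonzero eigenvalues as $\Sigma_t^{-1/2}\Delta\Sigma_t^{-1/2}$. Thus $\|\tilde\Omega\|\to0$ and $2\|\tilde\Omega\|_F^2\to u_0^2$. Also $EU_t^2$ is bounded uniformly in $n$ and $t$.

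By (A.13), all diagonal terms involving the errors are negligible in $L^2$. What remains is affine in each $\psi_i$. Replace the $\psi_i$ one at a time by standard normal variables, as in Lindeberg's method. The expectation of any function with three bounded derivatives changes by at most
$$C\sum_i\Big(\sum_l\tilde\Omega_{il}^2\Big)^{3/2}\le C\|\tilde\Omega\|\,\|\tilde\Omega\|_F^2\to0 .$$
Restore the negligible diagonal terms. The result is a centered Gaussian quadratic form whose eigenvalues tend uniformly to zero. Hence $U_t\xrightarrow{\mathcal L}\mathcal N(0,u_0^2)$.

**(iv) Conclusion.** The functions $\pi_n$ are uniformly Lipschitz, so a subsequence converges uniformly to a Lipschitz function $\pi$. For each real $c$,
$$E\{\phi_n(\mathbf Y_t)U_t\}\le E(U_t-c)_++c\,\pi_n(t).$$
Let $n\to\infty$ and minimize over $c$. By (A.12) and Fatou's lemma,
$$\pi'(t)\le u_0\,\Phi'\{\Phi^{-1}(\pi(t))\}\quad\text{for almost every }t.$$
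Therefore $\pi(1)\le\Phi(u'-z_{\alpha+\eta})$. By (A.11), the upper limit of the minimum power is at most $\Phi(u'-z_{\alpha+\eta})+\eta$. For small $\kappa$, this is less than $\Phi(u-z_\alpha)=1-\beta$. ∎

**Proof of Theorem 3.4.** Write $s=s_1=s_2$. Let $g$ and $f$ be the centered vectors of values of $m_1$ and $m_2$ at $x_1,\dots,x_N$, so that $q=\|f\|^2/N$.

The possible values of $f$ form an ellipsoid. In its principal axes it is $\sum_{k<N}\beta_kf_k^2\le1$, and likewise $\sum\beta_kg_k^2\le L_1^2$. The eigenvalue bounds for equispaced spline smoothing give $\beta_k\asymp k^{2s}/N$ (Speckman 1985). In these coordinates the two halves of the sample yield
$$Y_k'=f_k+g_k+\xi_k',\qquad Y_k''=f_k+\xi_k'',$$
with independent standard normal errors.

Take Ermakov's weights $w_k=(1-\beta_k/\beta_*)_+$, where $\beta_*$ is chosen so that $\sum w_k\beta_k=\|w\|$. If $J$ weights are positive, then $\sum w_k\beta_k/\|w\|\asymp J^{2s+1/2}/N$. By continuity, such a $\beta_*$ exists, with
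$$J\asymp N^{2/(4s+1)},\qquad\|w\|\asymp1/\beta_*\asymp\sqrt J .$$
Put $c_k=w_k/\|w\|$ and $r_N=\sum c_k\asymp\sqrt J$. Then
$$\sum c_k^2=\sum c_k\beta_k=1,\qquad\max_k(c_k+c_k\beta_k)\to0,\qquad r_N-1/\beta_*=\|w\| .$$
For a small constant $\eta>0$, let $\rho_n^2=(1-2\eta)r_N/N$.

Since $\|\mathbf B\theta\|\ge\|f\|$, we have $\ell_n^2\le1/N$. Take $Q_0=0$, and let $Q_1$ correspond to $m_1=0$ and independent $f_k\sim\mathcal N(0,c_k)$. This pair has bounded $V$, and $q(Q_1)=r_N/N$. Lemma 1(b) now gives (B).

(i) Consider
$$T'=2\sum_{k\le\eta J}w_k(Y_k''^2-1)+\sum_{k>\eta J}w_k\{(Y_k'+Y_k'')^2/2-1\}.$$
Its pure noise part is asymptotically normal with variance $2\|w\|^2\{1+O(\eta)\}$. Its mean is
$$ET'=2\sum_kw_k\big(f_k+\tfrac12g_k1\{k>\eta J\}\big)^2 .$$
The part that is linear in the noise has variance at most $C\,ET'$, so it is negligible relative to $\|w\|+ET'$.

We have $\sum_{k>\eta J}g_k^2\le CL_1^2\eta^{-2s}\|w\|$. Under $H_1(\rho_n)$,
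$$\sum w_kf_k^2\ge\|f\|^2-1/\beta_*\ge(1-C\eta)\|w\| .$$
Choose first $\eta$ and then $L_1$ small. The mean of $T'/(\sqrt2\|w\|)$ is then at most $0.001$ under $H_0$, and at least $1.41$ under $H_1(\rho_n)$. Its noise variance is as close to one as desired. Rejecting when it exceeds $z_\alpha+0.005$ proves (i).

(ii) Let $\mathbb P_t$ be the law of the data when $m_2=0$ and the $g_k\sim\mathcal N(0,tc_k)$ are independent. Let $\mathbb P_*$ be the law when $m_1=0$ and the $f_k\sim\mathcal N(0,bc_k)$ are independent, where $b=1-\eta$. In both cases, the regression function is to average to zero on each half of the sample.

To realize these priors, use minimum-norm functions and center by the intercept. For $\mathbb P_t$, we also need $m_1(0)$ to equal the average $\bar m_1$ of the $m_1(x_i)$. The difference $\bar m_1-m_1(0)$ is a bounded linear functional of $m_1$, so its variance is at most $Ct\max_kc_k\beta_k\to0$. Add to $m_1$ this multiple of a fixed smooth function that equals one at $0$ and vanishes on $[1/2,1]$. The norm changes by $o_p(1)$.

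By the law of large numbers, the first prior lies in $H_0$ with probability tending to one when $t<L_1^2$. The second lies in $H_1(\rho_n)$ with probability tending to one.

Under $\mathbb P_0$, the vector
$$W=\sum_kc_k\Big(\frac{Y_k'^2-1}{\sqrt2},\ \frac{Y_k''^2-1}{\sqrt2},\ Y_k'Y_k''\Big)$$
converges in law to $\mathcal N(0,\mathbf I_3)$. By Taylor expansion, the log likelihood ratios with respect to $\mathbb P_0$ are $y^TW-\|y\|^2/2+o_p(1)$. Here $y=(t/\sqrt2,0,0)$ for $\mathbb P_t$, and $y=b(1/\sqrt2,1/\sqrt2,1)$ for $\mathbb P_*$.

Along a subsequence, the powers at $\mathbb P_*$ and at all $\mathbb P_t$ with rational $t$ converge to those of one test in the experiment $\mathcal N(y,\mathbf I_3)$ (van der Vaart 1998, Theorem 15.1). By (3.3), its power at $(t/\sqrt2,0,0)$ equals $\alpha$ for rational $0\le t<L_1^2$. This power is analytic in $t$, so it also equals $\alpha$ at $t=b$. That point is at distance $b\sqrt{3/2}$ from the alternative. The Neyman–Pearson lemma gives (ii). ∎

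**Lemma 5** *Let $0\preceq H\preceq\mathbf I$, with $H_{ii}\le h_i$ and $\sum h_i^2\le1$. Let the $\zeta_i$ be independent and identically distributed, with mean zero, variance $\sigma^2$ and $E\zeta_i^4\le b$. Let $\xi$ be a standard normal vector and $\mathbf N$ a centered normal vector with covariance at least $\mathbf I/j$, with $\zeta,\xi,\mathbf N$ independent. Then the total variation distance between $H\zeta+\mathbf N$ and $\sigma H\xi+\mathbf N$ is at most $C_{b,j}(\sum h_i^2)^{1/2}$.*

**Proof.** For measurable $0\le\phi\le1$, let $g(y)=E\phi(y+\mathbf N)$. Split off a $\mathcal N(0,\mathbf I/j)$ summand from $\mathbf N$ and apply Bessel's inequality for Hermite polynomials. This gives $\|\nabla^kg\|_F\le\sqrt{k!}\,j^{k/2}$ everywhere.

Let $c_i$ be the columns of $H$, so that $\|c_i\|^2\le h_i$. Put $X_t=\sqrt tH\zeta+\sqrt{1-t}\,\sigma H\xi$. For a function $\varphi$ of one variable, Taylor expansion about zero gives
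$$E\zeta_i\varphi(\zeta_i)=\sigma^2E\varphi'(\zeta_i)+\tfrac12E\zeta_i^3\,E\varphi''(\zeta_i)+O(b\|\varphi'''\|_\infty).$$
Apply this in each $\zeta_i$, and Gaussian integration by parts in each $\xi_i$. The second derivatives of $g$ cancel, leaving
$$\frac d{dt}Eg(X_t)=\frac{\sqrt t\,E\zeta_1^3}4\Big\langle E\nabla^3g(X_t),\sum_ic_i^{\otimes3}\Big\rangle+O\Big(\sum_i\|c_i\|^4\Big).$$
Moreover,
$$\Big\|\sum_ic_i^{\otimes3}\Big\|_F^2=\sum_{i,l}(H^2)_{il}^3\le\sum_{i,l}\frac{h_i+h_l}2(H^2)_{il}^2\le\sum_ih_i^2 .$$
Integrating over $t$ completes the proof. ∎

**Proof of Theorem 4.1.** Here the constants $C$ may depend on $j$, but not on $M$ or $r$. The $o$ and $O_p$ terms refer to $n\to\infty$ with $j,M,r$ fixed. They are uniform in the design, $\theta$ and $F\in\mathcal F_j$.

Put $\eta^2=\sum h_i^2+1/M$. By Lemma 4, choosing first $M$ and then $r$ makes $\eta\le1$ as small as we wish. In steps (i) and (ii), vectors are restricted to $\mathcal I$.

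**(i) The pilot fit.** Let $\mu=E\mathbf Y$. The bias of the fit is
$$\mathbf b=(\Gamma-\mathbf I)\mu=H\mu-\mathbf B_{\mathcal I}\theta=-(\mathbf I+K)^{-1}\mathbf B_{\mathcal I}\theta .$$
Since $\mathbf B_{\mathcal I}\theta\theta^T\mathbf B_{\mathcal I}^T\preceq K/M$, we have $\|\mathbf b\|^2\le1/(4M)$.

The residual vector is $\hat\varepsilon=\varepsilon-\mathbf e$, where $\mathbf e=\Gamma\varepsilon+\mathbf b$. By (A.10), $\operatorname{tr}\Gamma=O(n^{1/4})$, so $\|\mathbf e\|=O_p(n^{1/8})$. The functions $\psi_k$ and $\psi_k'$ are Lipschitz. Hence, for $k\le j$,
$$|\hat a_k-a_k|+|\hat v_k-v_k|=O_p(n^{-3/8}).\tag{A.14}$$

Let $t_k$ be the population version of $\hat t_k$. By (A.14), $\min(\hat t_k,j+3)-\min(t_k,j+3)=o_p(1)$. The output $(k,\tau)$ can differ from $(k_*,\tau_*)$ only if, for some index, a grid point falls between these two truncated values. The grid has an independent uniform shift, so this has probability $o(1)$.

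We may therefore condition on $U$ and work on the event $(k,\tau)=(k_*,\tau_*)$. Drop the index $k_*$. The selection rule ensures that $|a|\ge1/C$ and $\tau_*^2-v/a^2\ge1/j$.

**(ii) Linearization.** Put
$$\zeta_i=\{\psi(\varepsilon_i)-E\psi(\varepsilon_i)\}/a,\qquad\chi_i=1-\psi'(\varepsilon_i)/a .$$
Both have mean zero, with $E\zeta_i^4\le C$ and $|\chi_i|\le C$. Taylor expansion gives
$$\{\psi(\hat\varepsilon_i)-E\psi(\varepsilon_i)\}/a=\zeta_i-e_i+w_i,\qquad|w_i-\chi_ie_i|\le Ce_i^2 .$$
As $H\mathbf 1=0$,
$$H\{\Gamma\mathbf Y+\psi(\hat\varepsilon)/\hat a\}-\mathbf B_{\mathcal I}\theta-H\zeta=\mathbf b+(a/\hat a-1)H(\zeta-\mathbf e)+(a/\hat a)Hw.\tag{A.15}$$
By (A.14), the middle term on the right has norm $O_p(n^{-1/4})$.

We claim that $E\|Hw\|^2\le C\eta^2$. Since $\sum_l\Gamma_{il}^2\le h_i$,
$$\sum_iEe_i^4+E\sum_i(\chi_ib_i)^2+E\sum_i(\chi_ih_i\varepsilon_i)^2\le C\eta^2 .$$
The remaining part of $Hw$ is $\sum_{i\ne l}\chi_i\varepsilon_l\Gamma_{il}c_i$, where $c_i$ is the $i$th column of $H$. Terms belonging to different unordered pairs $\{i,l\}$ are orthogonal in $L^2$. The mean square of this part is thus at most
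$$C\sum_{i,l}\Gamma_{il}^2\|c_i\|^2\le C\sum_ih_i^2 .$$
This proves the claim.

**(iii) Normal approximation.** Given the data, $\mathbf G$ is normal. Compare its conditional law with
$$\mathcal N\big(\mathbf B_{\mathcal I}\theta+H\zeta,\ \tau_*^2\mathbf I-(v/a^2)H^2\big).$$
Both covariance matrices are at least $\mathbf I/j$. By Pinsker's inequality, the total variation distance is at most $C$ times the sum of the norm of (A.15) and
$$|\hat v/\hat a^2-v/a^2|\,\|H^2\|_F=O_p(n^{-1/4}).$$
Its expectation is therefore at most $C\eta+o(1)$.

Lemma 5 now replaces $\zeta$ by a normal vector with the same covariance, at a further cost of $C\eta$. The resulting law is exactly $\mathcal N(\mathbf B_{\mathcal I}\theta,\tau_*^2\mathbf I)$. Choose $M$, $r$ and then $n_j$ so that the total error is at most $1/j$. ∎

**Lemma 6** *Assume (A) and (B), and let $\mathcal I$ omit at most $k$ indices, with $k$ fixed. Let $\omega_{n,\mathcal I}$ be defined by (2.3) with $\mathbf B_{\mathcal I}$ in place of $\mathbf B$. Then $\mathbf B_{\mathcal I}$ satisfies (B), and $\omega_{n,\mathcal I}(u,\sigma)/\omega_n(u,\sigma)\to1$ uniformly for $\sigma$ in compact subsets of $(0,\infty)$.*

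**Proof.** The matrix $N=\mathbf B-\mathbf B_{\mathcal I}$ has rank at most $k$. Let $\bar\mu$ be the average of $\mu=\mathbf B\theta$ over $\mathcal I$. By (A.8),
$$\|N\theta\|^2=\|\mu\|^2-\|C_{\mathcal I}\mu\|^2\le\sum_{i\notin\mathcal I}(\mu_i-\bar\mu)^2\le CkP(\theta).$$
Hence the two-point quantity for $\mathbf B_{\mathcal I}$ is at most $C_k\ell_n$.

The Gaussian model for $\mathbf B_{\mathcal I}$ is obtained from that for $\mathbf B$ by the randomization $\mathbf Y\mapsto C_{\mathcal I}\mathbf Y+(\mathbf I-C_{\mathcal I})\xi$. Randomization cannot lower the Hellinger affinity, so $\omega_{n,\mathcal I}\ge\omega_n$. This proves (B) for $\mathbf B_{\mathcal I}$.

For the reverse inequality, take the pairs of Lemma 3 for $\mathbf B_{\mathcal I}$. They satisfy $\operatorname{tr}(NQ_jN^T)\le Ck^2\kappa$. By convexity, the Kullback–Leibler divergence between
$$\mathcal N(0,\mathbf I+\mathbf BQ_j\mathbf B^T)\quad\text{and}\quad\mathcal N(0,\mathbf I+\mathbf B_{\mathcal I}Q_j\mathbf B_{\mathcal I}^T)$$
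is at most half this trace. The triangle inequality for Hellinger distance then shows, for small $\kappa$, that the same pairs have $V\le u^2+C_{k,u}\sqrt\kappa+o(1)$ under $\mathbf B$. Apply Lemma 1(b), and let $\kappa$ and $\gamma$ decrease to zero. ∎

**Proof of Theorem 4.2.** Fix $j$, and let $\bar\tau_j(F)=\sup_U\tau_*$. On $\mathcal F_j$, the variable $\tau_*$ stays in a fixed compact subset of $(0,\infty)$. By Lemma 6, Theorems 3.1 and 3.2 apply to $\mathbf B_{\mathcal I}$, uniformly in $\tau_*$.

Combine this with Theorem 4.1 and Lemma 1(a). There is $n_j'$ such that, for all $n\ge n_j'$ and $F\in\mathcal F_j$, the test $\phi_{n,j}$ has size at most $\alpha+2/j$, and has power at least $1-\beta-2/j$ whenever
$$q(\theta)\ge\frac{1+1/j}{1-1/j}\,\omega_n^2\big(z_\alpha+z_\beta,\ \bar\tau_j(F)\big).$$
Choose $j_n\to\infty$ so slowly that $n\ge n_{j_n}'$ for all large $n$. Every $F$ in the theorem eventually belongs to $\mathcal F_{j_n}$. This proves (i). Part (ii) follows from (4.2) and Lemma 1(a). ∎

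**Proof of Proposition 5.1.** Put $s=s_D$. Let $n_*=n$ in Examples 1 and 2, and $n_*=k_n$ in Example 3.

*Lower bound for $\omega_n$.* Let $J=\lceil n_*^{2/(4s+1)}\rceil$. Fix a nonzero smooth function $b$ supported in $(0,1)$, and put $b_l(x)=cJ^{-s}b(Jx-l)$ for $0\le l<J$. Let $Q_0=0$. Let $Q_1$ be the covariance of $\theta$ when $m_D=\sum_l\xi_lb_l$. The other components are zero, except that $m_1=-m_2$ in Example 3. For small $c$, $Q_1\in\mathcal Q_1$.

Every interval of length of order $1/J$ contains of order $n/J$ values of $X_D$. In Example 1 this holds almost surely for large $n$. In Example 3 the regression function vanishes on the diagonal, and the corresponding count on the lattice is of order $k_n/J$. Therefore
$$q(Q_1)\asymp J^{-2s},\qquad\|S_1\|_F\le\sqrt J\,\|S_1\|\le Cc^2n_*J^{-2s-1/2}.$$
When $Q_0=0$, we have $V\le\|S_1\|_F^2/2$. Taking $c$ small shows that $\omega_n(1,1)$ is at least of order $n_*^{-2s/(4s+1)}$.

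*Upper bound for $\ell_n$.* It suffices to show that $\ell_n=O(n_*^{-1/2}\log n_*)$. Let $\theta\in\Theta$ and $\|\mathbf B\theta\|\le1$. The components are uniformly Lipschitz by (A.8).

In Example 1, approximate each component by a step function on $k=\lceil n^{2/3}\rceil$ equal intervals, with uniform error $O(1/k)$. Additive step functions satisfy $\|g\|_\infty^2\le Ck\|g\|_2^2$. By the matrix Chernoff inequality (Tropp 2012), their empirical and Lebesgue $L^2$ norms are equivalent outside an event of probability at most $Ck\exp\{-n/(Ck)\}$. These probabilities are summable. Centered components are orthogonal under Lebesgue measure, so $q(\theta)\le C/n$ almost surely for large $n$.

In Example 2, let $f=m_2-\int m_2$. Differencing the two means that share a value of $X_1$ gives $\|f\circ T-f\|_2\le Cn^{-1/2}$. Since $T$ preserves Lebesgue measure, $\|f\circ T^k-f\|_2\le Ckn^{-1/2}$. The function $f\circ T^k$ has mean zero on each dyadic interval of length $2^{-k}$, so $|\int f\cdot(f\circ T^k)|\le C2^{-k}$. Thus
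$$\|f\|_2^2\le C(k^2/n+2^{-k}).$$
Taking $k=\lceil\log_2n\rceil$ gives $q(\theta)\le C(\log n)^2/n$.

In Example 3, centered components are orthogonal on the lattice. The variance of $m_2$ over the lattice is therefore at most $1/k_n$. The lattice spacing is of order $k_n^{-1/2}$, so the Lipschitz bound gives $q(\theta)\le C/k_n$. ∎
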